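# Limits to Two Comparisons for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernique's comparison orders the ranges of two Gaussian processes whose pairwise distances are ordered. We show that it extends to the $\mathbb R^n$-valued processes formed from $n$ independent copies, with the range replaced by the diameter in a norm, if and only if the unit ball is a rectangular box. For the Euclidean norm and every $n\ge2$ it fails with four points, and the best constant for comparing expected diameters stays bounded away from 1. We also find the exact dilation needed in Vitale's comparison, without drifts, when the reference variable is replaced by a weighted average.

## 1 Introduction

Gaussian comparisons turn an ordering of distances into an ordering of extremes, and the best of them lose no constant in doing so; see Ledoux and Talagrand (1991, Chapter 3). This note examines how far two of them can be carried. **Throughout, $\{X_i,i\in I\}$ and $\{Y_i,i\in I\}$ are mean-zero Gaussian processes on a finite set $I$, and $g:\mathbb R\to\mathbb R$ is non-decreasing and convex.**

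**Theorem A** *If*

$$E(X_i-X_j)^2\le E(Y_i-Y_j)^2\quad\text{for all } i,j\in I, \tag{1}$$

*then*

$$Eg\Big(\max_{i,j}(X_i-X_j)\Big)\le Eg\Big(\max_{i,j}(Y_i-Y_j)\Big) \tag{2}$$

*and, for each $k\in I$,*

$$Eg\Big(\max_iX_i-X_k\Big)\le Eg\Big(\max_iY_i-Y_k\Big). \tag{3}$$

Inequality (2) is due to Fernique (1975), and (3) is the driftless case of inequality (6) of Vitale (2000). For linear $g$, both reduce to the Sudakov–Fernique inequality $E\max X_i\le E\max Y_i$ (Sudakov, 1971).

The range in (2) is a diameter, so it has a natural vector-valued analogue. Let $\mathbf X_i\in\mathbb R^n$ have as its coordinates $n$ independent copies of the process $X$; boldface will always have this meaning. For a norm on $\mathbb R^n$, put

$$\operatorname{diam}\mathbf X=\max_{i,j}\|\mathbf X_i-\mathbf X_j\|.$$

This is the diameter of a Gaussian random projection of a finite set. The Euclidean case $n=2$ concerns complex Gaussian processes with real covariance. Such vector-valued processes were studied by Chevet (1978) and Fernique (1990). Chevet's inequality, in the form given by Gordon (1985), shows that (1) implies

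$$E\operatorname{diam}\mathbf X\le C\,E\operatorname{diam}\mathbf Y \tag{4}$$

with $C=2$ for every norm (see Section 3). Recent extensions go in other directions: van Handel (2025) treats subgaussian vectors up to a universal constant, and Guédon and Souli (2026) extend another comparison of Chevet for scalar maxima. We know of no earlier work deciding for which norms the constant in (4) can be removed.

Call a norm *rectangular* if $\|z\|=\max_{l\le n}|\langle u_l,z\rangle|$ for pairwise orthogonal vectors $u_1,\dots,u_n$.

**Theorem 1** *For a norm on $\mathbb R^n$, the following are equivalent.*

*(a) $Eg(\operatorname{diam}\mathbf X)\le Eg(\operatorname{diam}\mathbf Y)$ for all $g$ and all $X,Y$ satisfying (1).*

*(b) $E\operatorname{diam}\mathbf X\le E\operatorname{diam}\mathbf Y$ whenever $EX_i^2=EY_i^2$ for all $i$ and (1) holds, with equality for all but one pair $\{i,j\}$.*

*(c) The norm is rectangular.*

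Thus (2) extends only when the diameter is a maximum of independent scalar ranges. For the Euclidean norm $|\cdot|$ we can say more.

**Theorem 2** *Let the norm be Euclidean and $n\ge2$, and let $C_n$ be the least constant for which (1) implies (4).*

*(i) One may take $C=1$ when $I$ has at most three elements, but not when it has four, even if all variances are equal.*

*(ii) $\liminf_{n\to\infty}C_n\ge195/191$. Consequently $\inf_{n\ge2}C_n>1$.*

We do not determine $C_n$ itself.

The last result concerns the reference variable $X_k$ in (3). Fix weights $p_1,\dots,p_N\ge0$ with sum 1. For $I\supset\{1,\dots,N\}$, write $\bar X=\sum p_kX_k$ and $\bar Y=\sum p_kY_k$.

**Theorem 3** *Under (1),*

$$Eg\Big(\max_iX_i-\bar X\Big)\le Eg\Big(D_p\big(\max_iY_i-\bar Y\big)\Big),\qquad D_p=\min\Big\{2,\;3-2\max_kp_k\Big\}. \tag{5}$$

*For each choice of weights, no smaller constant works for all $I,X,Y$ and $g$.*

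Sections 2, 3 and 4 prove the three theorems in turn.

## 2 Proof of the Characterization

The counterexamples consist of two small clusters at distance about 1. To first order, the expected diameter depends on each cluster separately. The second-order term depends on their relative position, through the angles between neighboring normals of the unit ball. We begin by computing that term.

Let $W=\{W_s\}$ be a finite mean-zero Gaussian family with an independent copy $W^*$, and set

$$\kappa_W(\rho)=E\Big[\max_sW_s\cdot\max_s\big(\rho W_s+\sqrt{1-\rho^2}\,W_s^*\big)\Big],\qquad -1\le\rho\le1.$$

The maximum is a Lipschitz function $f(H)$ of a standard Gaussian vector $H$. Its Hermite expansion gives $\kappa_W(\rho)=\sum c_m\rho^m$, where $c_m\ge0$ and $\sum mc_m=E|\nabla f(H)|^2$. Hence $\kappa_W\in C^1[-1,1]$, and

$$\kappa_W'(1)=E\sigma_{s^*}^2, \tag{6}$$

where $\sigma_s^2=EW_s^2$ and $s^*$ is a maximizing index. Below, $G$ is standard Gaussian in $\mathbb R^n$, has density $\varphi$, and is independent of $\mathbf W$.

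**Lemma 1** *For each norm on $\mathbb R^n$, $n\ge2$, there are constants $\alpha,\lambda\ge0$ and a finite measure $\nu$ on $[-1,1]$ such that, for every $W$, as $\varepsilon\downarrow0$,*

$$E\max_s\|G+\varepsilon\mathbf W_s\|=E\|G\|+\varepsilon\alpha\,E\max_sW_s+\frac{\varepsilon^2}2L(\kappa_W)+o(\varepsilon^2). \tag{7}$$

*Here*

$$L(\kappa)=\lambda\kappa(1)+\int\frac{\kappa(1)-\kappa(\rho)}{1-\rho}\,\nu(d\rho),$$

*and the quotient is read as $\kappa'(1)$ at $\rho=1$.*

**Proof** No smoothness of the norm is assumed, so we use a blow-up argument in the manner of Fonseca and Müller (1993).

*Step 1: the Hessian.* Write $h(x)=\|x\|$. Its distributional Hessian is $A(x)\mu(dx)$, where $\mu=\Delta h$ is a positive measure and $A(x)$ is positive semidefinite with trace 1. Since $h$ is Lipschitz, balls of radius $r$ have $\mu$-measure $O(r^{n-1})$, uniformly in the center.

The set where the subdifferential $\partial h(x)$ has dimension at least 2 has $\sigma$-finite $(n-2)$-dimensional Hausdorff measure (Anderson and Klee, 1952). It is therefore $\mu$-null, and it contains the origin. So $\mu$ is carried by

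$$\Sigma_0=\{x:\partial h(x)\text{ is a point }u\},\qquad \Sigma_1=\{x:\partial h(x)\text{ is a segment }[u,v],\ u\ne v\}.$$

Every $u\in\partial h(x)$ satisfies $\langle u,x\rangle=h(x)$. Differentiating $\langle\nabla h(x),x\rangle=h(x)$ as a distribution gives $A(x)x=0$ for $\mu$-almost every $x$.

*Step 2: fixed displacements.* Fix finitely many vectors $w_s$ and $R>0$ with $|w_s|\le R$, and let $M(u)=\max_s\langle u,w_s\rangle$. Assume that, for $\mu$-almost every $x\in\Sigma_0$, the maximum defining $M(\nabla h(x))$ is attained at a single vector $w(x)$. For almost every $z$, put

$$r_\varepsilon(z)=\varepsilon^{-2}\Big[\max_sh(z+\varepsilon w_s)-h(z)-\varepsilon M(\nabla h(z))\Big].$$

We claim that

$$\int r_\varepsilon\varphi\,dz\to\frac12\int q\varphi\,d\mu,\qquad q(x)=\begin{cases}\langle A(x)w(x),w(x)\rangle,&x\in\Sigma_0,\\[2pt] (M(u)-M(v))^2/|u-v|^2,&x\in\Sigma_1.\end{cases} \tag{8}$$

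Let $\chi$ be the probability density proportional to $(4-|y|^2)_+$, and let $\chi_\delta=\delta^{-n}\chi(\cdot/\delta)$. If $f\ge0$ is convex and $f(0)=0$, then

$$\sup_{|y|\le1}f\le b_n\int_{|y|\le2}f\,dy\le b_n\int_{|y|\le2}\langle\nabla f,y\rangle\,dy=b_n'\int\chi\,d(\Delta f),$$

with constants depending only on $n$. The first step is Jensen's inequality on unit balls, and the last is integration by parts. Applying this to $f(y)=h(z+\varepsilon Ry)-h(z)-\varepsilon R\langle\nabla h(z),y\rangle$ gives

$$0\le r_\varepsilon\le b_n'R^2\,(\chi_{\varepsilon R}*\mu). \tag{9}$$

With the convention $0/0=0$, the functions

$$q_\varepsilon=\chi_{\varepsilon R}*\Big(\frac{r_\varepsilon}{\chi_{\varepsilon R}*\mu}\Big)$$

are therefore uniformly bounded. By Fubini's theorem, $\int r_\varepsilon\zeta\,dz-\int q_\varepsilon\zeta\,d\mu\to0$ when $\zeta\in C_c^\infty$ or $\zeta=\varphi$. It suffices to show that any weak\* limit $q_0$ of $q_\varepsilon$ in $L^\infty(\mu)$, along a sequence $\varepsilon\to0$, equals $q/2$.

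First let $x\in\Sigma_0$ have a unique maximizer $w=w(x)$. By upper semicontinuity of $\partial h$, the same $w$ is the unique maximizer for every subgradient of $h$ in some open ball $O$ around $x$. On compact subsets of $O$ and for small $\varepsilon$, the subgradient inequality then gives

$$r_\varepsilon(z)=\varepsilon^{-2}\big[h(z+\varepsilon w)-h(z)-\varepsilon\langle\nabla h(z),w\rangle\big].$$

This tends to $\frac12\partial_w^2h$ as a distribution, so $q_0=\frac12\langle Aw,w\rangle$ $\mu$-almost everywhere in $O$. Countably many such balls cover $\mu$-almost all of $\Sigma_0$.

Next let $x\in\Sigma_1$. The convex functions $h^\varepsilon(y)=(h(x+\varepsilon y)-h(x))/\varepsilon$ converge locally uniformly to $h^0(y)=\max\{\langle u,y\rangle,\langle v,y\rangle\}$. Their gradients converge boundedly almost everywhere. A change of variables gives

$$q_\varepsilon(x)=\int\chi_R(y)\,\frac{\max_sh^\varepsilon(y+w_s)-h^\varepsilon(y)-M(\nabla h^\varepsilon(y))}{(\chi_R*\Delta h^\varepsilon)(y)}\,dy.$$

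Put $\ell=|u-v|$, $m=M(u)-M(v)$ and $t=\langle u-v,y\rangle/\ell$. The denominator tends to $\ell\bar\chi(t)$, where $\bar\chi$ is the one-dimensional marginal density of $\chi_R$. This limit is positive for $|t|<2R$. The numerator tends almost everywhere to

$$(\ell t+m)_+-(\ell t)_+-m\mathbf 1_{t>0},$$

which vanishes for $|t|>R$ and has integral $m^2/(2\ell)$ in $t$. The quotient is bounded, by (9). Hence $q_\varepsilon(x)\to m^2/(2\ell^2)$, and (8) follows.

*Step 3: averaging.* Take $w_s=\mathbf W_s$ and $R=1+\max_s|\mathbf W_s|$. The uniqueness assumption holds almost surely by Fubini's theorem, since $\nabla h\ne0$ on $\Sigma_0$. By (9) and the uniform bound on the measure of unit balls, $\int r_\varepsilon\varphi\,dz$ is at most a constant times $R^2$. We may therefore take expectations in (8). Write $\kappa=\kappa_W$.

For $x\in\Sigma_1$, set

$$\rho=\frac{\langle u,v\rangle}{|u||v|},\qquad\beta=\frac{2|u||v|(1-\rho)}{|u-v|^2}.$$

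The vectors $u,v$ are not parallel, because $\langle u,x\rangle=\langle v,x\rangle>0$. Thus $0<\beta\le1$. From $EM(u)^2=|u|^2\kappa(1)$ and $EM(u)M(v)=|u||v|\kappa(\rho)$, we get

$$Eq(x)=(1-\beta)\kappa(1)+\beta\,\frac{\kappa(1)-\kappa(\rho)}{1-\rho}. \tag{10}$$

For $x\in\Sigma_0$, let $e=u/|u|$. The maximizing index depends only on the components of the $\mathbf W_s$ along $e$, and these are independent of the orthogonal components. By (6),

$$E\,w(x)w(x)^{\mathsf T}=\kappa(1)\,ee^{\mathsf T}+\kappa'(1)(\mathrm{Id}-ee^{\mathsf T}).$$

So (10) holds with $\rho=1$ and $\beta=1-\langle Ae,e\rangle$. Again $\beta>0$ $\mu$-almost everywhere, since $\beta=0$ would force $A=ee^{\mathsf T}$ and contradict $Ax=0$.

Now (7) follows with $\alpha=E|\nabla h(G)|$, with $\lambda=\int(1-\beta)\varphi\,d\mu$, and with $\nu$ the image of $\beta\varphi\,d\mu$ under $x\mapsto\rho$. ∎

For polytopes, the next lemma is the symmetric case of Coxeter's (1934) theorem that a polytope with no obtuse dihedral angle is an orthogonal product of simplices.

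**Lemma 2** *If the measure $\nu$ just constructed gives no mass to $(0,1]$, then the norm is rectangular.*

**Proof** Since $\beta>0$, the measure $\mu$ is carried by

$$S=\{x:\langle v,v'\rangle\le0\text{ for some }v,v'\in\partial h(x)\}.$$

This set is closed and Lebesgue-null. Off $S$ the Hessian vanishes, so $h$ is locally linear. Let $U$ be the set of its gradients there, and fix $u\in U$. The unit ball $B$ has the $(n-1)$-dimensional face $F=\{x\in B:\langle u,x\rangle=1\}$.

Let $x$ be a relative boundary point of $F$ at which $F$ has a unique outer unit normal $e\perp u$. The norm is not linear near $x$, so $x\in S$. Every $v\in\partial h(x)$ is maximized over $F$ at $x$, and so has the form $v=au+be$ with $b\ge0$. Any two such vectors with $a>0$ have positive inner product. Hence some $v\in\partial h(x)$ has $a\le0$, and then $b>0$ because $\langle v,x\rangle=1$. It follows that $e=(v-au)/b$ is an outer normal of $B$ at $x$.

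Within its hyperplane, $F$ is the intersection of its supporting half-spaces at such points (Rockafellar, 1970, Theorem 18.8). If $P$ is the orthogonal projection onto $u^\perp$, we conclude that $PB=PF$. By symmetry, $PB=P(-F)$ as well. Thus $B$ is the right prism with bases $\pm F$, that is,

$$\|x\|=\max\{|\langle u,x\rangle|,\|Px\|\}.$$

Every element of $U$ is therefore $\pm u$ or orthogonal to $u$. This holds for each $u\in U$, and $\|x\|=\max_{u\in U}\langle u,x\rangle$ on a dense set. The lemma follows. ∎

**Proof of Theorem 1.** For a rectangular norm, $\operatorname{diam}\mathbf X=\max_l|u_l|R_l$, where the $R_l$ are independent copies of the range of $X$. Applying (2) to one $R_l$ at a time proves (a), and (a) implies (b).

Now suppose the norm is not rectangular. Then $n\ge2$ and, by Lemma 2, $\nu((0,1])>0$. We show that (b) fails.

Given a mean-zero Gaussian family $\{\xi_i,\eta_j\}$ and an independent standard Gaussian $Z$, consider the process made up of the variables

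$$\tfrac12Z+\varepsilon\xi_i\quad\text{and}\quad-\tfrac12Z-\varepsilon\eta_j. \tag{11}$$

Write $G=\mathbf Z$, and let $R$ be the largest norm of any $\boldsymbol\xi_i$ or $\boldsymbol\eta_j$. The diameter equals $\max_{i,j}\|G+\varepsilon(\boldsymbol\xi_i+\boldsymbol\eta_j)\|$ unless $\|G\|\le4\varepsilon R$, and then the two differ by at most $2\varepsilon R$. Their expectations differ by $O(\varepsilon^{n+1})$. So the expected diameter has the expansion (7), with $W=\{\xi_i+\eta_j\}$.

Take linearly independent vectors $a_1,\dots,a_N$ and $0<c<1$, and prescribe

$$E\xi_i\xi_j=E\eta_i\eta_j=\langle a_i,a_j\rangle,\qquad E\xi_i\eta_j=c\langle a_i,a_j\rangle+t\,\mathbf 1_{(i,j)=(1,2)}.$$

This covariance is positive definite for small $|t|$. Increasing $t$ increases exactly one distance in (11). It changes neither the variances nor $E\max W=E\max\xi_i+E\max\eta_j$. Writing $\kappa_t$ for $\kappa_W$, we need only arrange that $L(\kappa_t)$ has negative derivative at $t=0$. Then (b) fails for a small $t>0$ and all sufficiently small $\varepsilon$.

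Let $Q_i=\{y:\langle a_i,y\rangle>\langle a_j,y\rangle\text{ for all }j\ne i\}$. For independent standard Gaussian vectors $H,H^*$, put

$$\psi(s)=P\big(H\in Q_1,\ sH+\sqrt{1-s^2}\,H^*\in Q_2\big),\qquad\omega(s)=s\psi(s).$$

When the product defining $\kappa_t(\rho)$ is expanded, only the two mixed terms depend on $t$. Each is the expected product of the maxima of two Gaussian vectors with cross-covariances $\rho E\xi_i\eta_j$. Their joint covariance is nonsingular, so these terms are smooth in $(t,\rho)$ near $\{0\}\times[-1,1]$.

Differentiating a Gaussian expectation in an off-diagonal covariance gives the expectation of the corresponding mixed partial derivative. Thus $\partial_t\kappa_t(\rho)=2\rho\psi(c\rho)$ at $t=0$, and

$$\frac12\frac d{dt}L(\kappa_t)\Big|_{t=0}=\lambda\psi(c)+\int\frac{\omega(c)-\omega(c\rho)}{c-c\rho}\,\nu(d\rho), \tag{12}$$

where the quotient is $\omega'(c)$ at $\rho=1$.

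To make the right side negative, first ignore linear independence. Let the $a_i$ be the vertices of $\{-1,1\}^d$, $d\ge3$, with $a_1,a_2$ adjacent. The $Q_i$ are orthants, and Sheppard's formula gives

$$\psi(s)=2^{-d}\,\theta(s)(1-\theta(s))^{d-1},\qquad\theta(s)=\pi^{-1}\arccos s.$$

Here $\psi(1)=0$. The derivative $\omega'$ is bounded above on $(-1,1)$ and tends to $-\infty$ at 1. By Fatou's lemma, the upper limit of the right side of (12) as $c\uparrow1$ is at most

$$-\int\frac{\omega(\rho)}{1-\rho}\,\nu(d\rho)=-2^{1-2d}\int\frac{\rho\,\theta(\rho)}{1-\rho}\,\big(2-2\theta(\rho)\big)^{d-1}\,\nu(d\rho),$$

where the integrands are $+\infty$ at $\rho=1$. The last integrand is at least $-1$ on $[-1,0]$, and it increases to $+\infty$ with $d$ on $(0,1)$. Since $\nu((0,1])>0$, we can fix $d$, and then $c<1$, so that the right side of (12) is negative.

Finally, replace $a_i$ by $(a_i,\delta e_i)\in\mathbb R^d\times\mathbb R^N$, where the $e_i$ are the coordinate vectors. The new vectors are linearly independent. As $\delta\to0$, the indicators of their cones $Q_i$ converge in Gaussian $L^2$ to those of the orthants. By the Hermite expansion, the Taylor coefficients of $\psi$ converge in $\ell^1$, so $\psi$ converges in $C^1[-c,c]$. Hence (12) is negative for small $\delta>0$. ∎

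## 3 The Euclidean Norm

Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, and let $G,H$ be independent standard Gaussian vectors. The Chevet–Gordon inequality states that, for compact $K\subset\mathbb R^n$ and $T\subset\mathbb R^d$,

$$E\max_{u\in K,\,s\in T}\langle u,\Gamma s\rangle\le E\max_{u\in K,\,s\in T}\big\{|s|\langle u,G\rangle+|u|\langle s,H\rangle\big\}. \tag{13}$$

It follows from the Sudakov–Fernique inequality: between $(u,s)$ and $(v,t)$, the increment variance on the right exceeds that on the left by

$$(|u||s|-|v||t|)^2+2(|u||v|-\langle u,v\rangle)(|s||t|-\langle s,t\rangle)\ge0.$$

Represent $X_i=\langle x_i,H\rangle$, so that $\mathbf X_i=\Gamma x_i$. With $K$ the dual unit ball and $T=\{x_i-x_j\}$, (13) gives

$$E\operatorname{diam}\mathbf X\le\max_{i,j}|x_i-x_j|\,E\|G\|+\max_{u\in K}|u|\;E\max_{i,j}(X_i-X_j).$$

By (1) and (2), each term is at most $E\operatorname{diam}\mathbf Y$. This is the known bound $C\le2$. From now on the norm is Euclidean.

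**Proof of Theorem 2(i).** For three points, let $F(z_1,z_2,z_3)=\max|z_i-z_j|$. After adding the same small independent noise to $X$ and $Y$, we may assume their covariances are nonsingular. Take $X$ and $Y$ independent, and let $\varphi_t$ be the density of $\sqrt{1-t}\,\mathbf X+\sqrt t\,\mathbf Y$. Gaussian interpolation and the translation invariance of $F$ give

$$EF(\mathbf Y)-EF(\mathbf X)=-\frac12\sum_{i<j}d_{ij}\int_0^1\!\!\int\varphi_t\,d(\nabla_i\cdot\nabla_jF)\,dt,$$

where $d_{ij}\ge0$ is the gap in (1).

By symmetry, it suffices to show that the measure $\nabla_2\cdot\nabla_3F$ is non-positive. The equilateral triples have codimension 2 and carry no mass. Where one side of the triangle is strictly longest, the density is $0$ or $-(n-1)/|z_2-z_3|$. Where two sides tie for longest, let $f$ be the difference of their lengths. There the measure is $\langle\nabla_2f,\nabla_3f\rangle/|\nabla f|$ times surface measure. If $\theta\le\pi/3$ is the angle between these sides, the inner product is $-\cos\theta$ when they meet at $z_1$, and $\cos\theta-1$ otherwise. All contributions are non-positive.

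For four points, note that the Euclidean norm has $\lambda=0$ and $\nu=E|G|\,\delta_1$ in Lemma 1. Let $U,U',V$ be jointly Gaussian and standard, with $EUU'=1/2$ and $V$ independent of $(U,U')$. In (11), take $\xi_\pm=\pm U+V/2$ for both processes, and

$$\eta_\pm=\pm U-V/2\ \text{ for }X,\qquad\eta_\pm=\pm U'+V/2\ \text{ for }Y.$$

All variances are equal, and the distances within each cluster agree. The sums $\xi_i+\eta_j$ with like signs have variance 4 in both cases. With unlike signs, they have variance 0 for $X$ and 2 for $Y$. Thus (1) holds.

In both cases $E\max W=2E|U|$. For $X$, the maximizing pair has like signs almost surely. For $Y$, it has unlike signs with probability $P(UU'<0)=1/3$. By (6), the values of $\kappa_W'(1)$ are $4$ and $10/3$. Hence

$$E\operatorname{diam}\mathbf X-E\operatorname{diam}\mathbf Y=\tfrac13\varepsilon^2E|G|+o(\varepsilon^2),$$

which is positive for small $\varepsilon$. ∎

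**Proof of Theorem 2(ii).** We replace the two-point clusters by spheres. The index set is $\{+,-\}\times S^{n-1}$; finite examples follow by approximation. Put $r=19/20$, $b=\sqrt{1-r^2}$ and $b'=\sqrt{1-3r^2/4}$. Let $X$ and $Y$ be represented by

$$x_{\pm,a}=\pm(b,\,ra),\qquad y_{+,a}=\big(b',\tfrac{\sqrt3}2ra,\tfrac12ra\big),\qquad y_{-,a}=-\big(b',\tfrac{\sqrt3}2ra,-\tfrac12ra\big).$$

Distances within each sphere agree. If $\langle a,a'\rangle=\cos2\theta$ with $0\le\theta\le\pi/2$, then

$$|x_{+,a}-x_{-,a'}|^2=4-4r^2\sin^2\theta,\qquad|y_{+,a}-y_{-,a'}|^2=4-2r^2\sin^2\theta.$$

So (1) holds.

To bound $Y$ from above, use (13) with $H=(H_0,H_1,H_2)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. Let $\Lambda$ be the largest length among the five standard Gaussian vectors $G$, $H_1$, $H_2$ and $\frac{\sqrt3}2H_1\pm\frac12H_2$. Then $E\Lambda=\sqrt n+O(1)$.

A pair within one sphere contributes at most $4r\Lambda=3.8\Lambda$. Since $|a+a'|=2\cos\theta$ and $|a-a'|=2\sin\theta$, a pair from different spheres contributes at most

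$$2|H_0|+2\Lambda\Big[\sqrt{1-\tau\sin^2\theta}+r\cos(\theta-\pi/6)\Big],\qquad\tau=r^2/2.$$

The bracket is at most

$$1+r-\tfrac12\big[\tau\sin^2\theta+r\sin^2(\theta-\pi/6)\big]\le1+r-\tfrac14\Big(\tau+r-\sqrt{\tau^2+\tau r+r^2}\Big)<1.91,$$

because $\tau+r>1.40$ and the square root is less than $1.24$. Therefore $E\operatorname{diam}\mathbf Y\le3.82\sqrt n+O(1)$.

For $X$, we have $\operatorname{diam}\mathbf X=2\max\{|\Gamma s|:|s|=1,\ s_0=b\}$, where $\Gamma$ is $n\times(n+1)$ and coordinates are numbered from 0. Reduce $\Gamma$ to upper bidiagonal form by alternate left and right orthogonal transformations, beginning on the left, as in Silverstein (1985). The right transformations fix the coordinate $s_0$, so the maximum is unchanged. In the resulting matrix $J$, the entries $J_{jj}$ and $J_{j,j+1}$ are chi variables with $n-j$ degrees of freedom.

Fix $m$. Take $s_j=br^j$ for $j<m$, $s_m=r^m$, and $s_j=0$ for $j>m$. This is a unit vector, and $\sum s_js_{j+1}\ge r(1-r^{2m})$. As $n\to\infty$,

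$$E|Js|\ge E\sum_{j\le m}s_j(Js)_j\ge\big(1+r(1-r^{2m})-o(1)\big)\sqrt n.$$

Letting $m\to\infty$ gives $\liminf n^{-1/2}E\operatorname{diam}\mathbf X\ge3.9$, and $3.9/3.82=195/191$. The last assertion follows because (i) gives $C_n>1$ for each $n\ge2$. ∎

## 4 An Averaged Reference Variable

**Proof of Theorem 3.** Write $U\preceq V$ if $Eg(U)\le Eg(V)$ for all $g$. By convexity, if $U_k\preceq c_kM$ with $c_k\ge0$, then $\sum U_k\preceq(\sum c_k)M$, whatever the dependence among the $U_k$. Assume that $p_1$ is the largest weight.

Let $M=\max_iY_i-\bar Y\ge0$. Let $\sigma_i$ be the standard deviation of $Y_i-\bar Y$, and let $\sigma=\max_i\sigma_i$. The case $\sigma=0$ is trivial. Otherwise, $M$ dominates a mean-zero Gaussian variable of variance $\sigma^2$, so $\bar Y-Y_k\preceq(\sigma_k/\sigma)M$. By (3),

$$\max_iX_i-X_k\preceq M+(\bar Y-Y_k)\preceq(1+\sigma_k/\sigma)M.$$

Averaging gives

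$$\max_iX_i-\bar X\preceq\Big(1+\sum_kp_k\sigma_k/\sigma\Big)M.$$

Clearly $\sum p_k\sigma_k\le\sigma$. Since $\sum p_k(Y_k-\bar Y)=0$, we also have $p_1\sigma_1\le\sum_{k\ge2}p_k\sigma_k\le(1-p_1)\sigma$. Hence $\sum p_k\sigma_k\le2(1-p_1)\sigma$, and (5) follows.

For sharpness, the case $p_1=1$ is settled by $X=Y$. Otherwise, put $b=D_p-1>0$ and choose $y_1,\dots,y_N\in\mathbb R^2$ with

$$|y_k|\le1,\qquad\sum p_ky_k=0,\qquad\sum p_k|y_k|=b.$$

If $p_1\le1/2$, take the unit directions of a closed, possibly degenerate, polygon with side lengths $p_k$. If $p_1>1/2$, take a unit vector $e$, and set $y_1=-(1-p_1)e/p_1$ and $y_k=e$ for $k\ge2$.

Let $Y_k=\langle y_k,H\rangle$ and $X_k=-|y_k|Z$, with $H$ and $Z$ standard Gaussian. We now use the device of Vitale (2000, Lemma 1), in which a constant is approximated by a Gaussian maximum. Fix $m>0$ and adjoin to both processes the variables $mZ_j/\sqrt{2\log J}$, $j\le J$, where the $Z_j$ are further independent standard Gaussians. Their maximum tends to $m$ in $L^1$ as $J\to\infty$. Condition (1) holds, and $\bar Y=0$, $\bar X=-bZ$.

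Suppose that (5) always holds with some $D>0$ in place of $D_p$. Taking $g(x)=(x-Dm)_+$ and letting $J\to\infty$ gives

$$E\big(bZ-(D-1)m\big)_+\le D\,E(|H|-m)_+.$$

As $m\to\infty$, the logarithms of the two sides, divided by $m^2$, tend to $-(D-1)_+^2/(2b^2)$ and $-1/2$, respectively. Therefore $D\ge1+b=D_p$. ∎

## References

Anderson, R. D. and Klee, V. L. (1952). Convex functions and upper semi-continuous collections. *Duke Math. J.* **19**, 349–357.

Chevet, S. (1978). Séries de variables aléatoires gaussiennes à valeurs dans $E\hat\otimes_\varepsilon F$. *Séminaire sur la Géométrie des Espaces de Banach 1977–1978*, Exp. 19, École Polytechnique.

Coxeter, H. S. M. (1934). Discrete groups generated by reflections. *Ann. of Math.* **35**, 588–621.

Fernique, X. (1975). Régularité des trajectoires des fonctions aléatoires gaussiennes. *Lecture Notes in Math.* **480**, 1–96.

Fernique, X. (1990). Régularité de fonctions aléatoires gaussiennes à valeurs vectorielles. *Ann. Probab.* **18**, 1739–1745.

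Fonseca, I. and Müller, S. (1993). Relaxation of quasiconvex functionals in $BV(\Omega,\mathbb R^p)$ for integrands $f(x,u,\nabla u)$. *Arch. Rational Mech. Anal.* **123**, 1–49.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**, 265–289.

Guédon, O. and Souli, F. (2026). An extension of a theorem of Chevet. arXiv:2607.09311.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Silverstein, J. W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.* **13**, 1364–1368.

Sudakov, V. N. (1971). Gaussian random processes, and measures of solid angles in Hilbert space. *Dokl. Akad. Nauk SSSR* **197**, 43–45.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Vitale, R. A. (2000). Some comparisons for Gaussian processes. *Proc. Amer. Math. Soc.* **128**, 3043–3046.
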